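\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Adaptive Gradient Algorithms\\ in Nonconvex-PL Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MSGDA and AdaMSGDA are single-sample momentum methods, introduced by Huang, Xuan, Wang, Zhang and Chen, for regularized stochastic minimax problems whose inner problem satisfies the Polyak-{\L}ojasiewicz (PL) inequality. We give a short, self-contained proof of their $\tilde O(\epsilon^{-3})$ sample complexity. It imports no Danskin-type theorem, uses neither quadratic growth nor an error bound, and has no separate recursion for the dual gap. These tools are replaced by the fact that the dual gap is a nonnegative function with a quadratic upper bound. We recover the MSGDA theorem as published, with a bound smaller by a factor $\sqrt6$. The same holds for the AdaMSGDA theorem when the spectral bounds of the dual adaptive matrices satisfy $\rho_l\rho_u\ge1$, which the original proof tacitly requires. An example shows that the published statement is false for small $\rho_l\rho_u$. For $\rho_l\rho_u<1$ we prove it with a corrected dual step size.
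\end{abstract}

\section{Introduction}
Adversarial and robust learning lead to problems in which one block of variables is minimized while another is maximized. This paper concerns the regularized stochastic problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}\max_{y\in\R^p}\ f(x,y)+\psi(x),\qquad f(x,y)=\E_\xi[f(x,y;\xi)].
\end{equation}
Here $f$ is smooth, $\psi$ is convex, and $f(x,\cdot)$ satisfies the PL inequality \citep{polyak}. No convexity or concavity is required of $f$. We write
\[
 F(x)=\max_y f(x,y),\qquad \Psi=F+\psi,\qquad D(x,y)=F(x)-f(x,y)\ge0,
\]
and call $D$ the dual gap. The goal is an approximate stationary point of $\Psi$.

\citet{sanjabi} and \citet{nouiehed} analyzed multi-step gradient descent ascent in the nonconvex-PL setting. Later, \citet{yang20,yang22} treated single-loop methods through the potential $F+aD$, which \citet{cho} also used for simultaneous updates. With variance reduction, \citet{zhang} obtained the complexity $\tilde O(\epsilon^{-3})$ for smooth problems. \citet{huang} then allowed a nonsmooth regularizer (MSGDA, their Theorem~1) and adaptive matrices in both variables (AdaMSGDA, their Theorem~2). Most recently, \citet{lihuang} reached the same complexity for $\psi=0$ with a different, parameter-free algorithm.

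The last two analyses are the closest to ours, and they follow a common plan (Table~\ref{tab}). They import the quadratic growth of PL functions \citep{karimi} and a Danskin-type lemma on the smoothness of $F$ \citep[Lemma~A.5]{nouiehed}. They then prove one recursion for the primal value and another for the dual gap, the latter by moving $x$ and $y$ one at a time. \citet{huang} need a further step, based on \citet{ghadimi}, to pass from the estimated gradient mapping to the true one.

\begin{table}[ht]
\centering
\caption{Ingredients of single-sample $\tilde O(\epsilon^{-3})$ analyses. The second row concerns a different algorithm.}\label{tab}
\small
\begin{tabular}{l|c|c|c|c}
\hline
Analysis & Nonsmooth $\psi$ & Imports Danskin & Quadratic growth & Gap recursion\\ \hline
\citet{huang} & yes & yes & yes & yes\\
\citet{lihuang} & no & yes & yes & yes\\
This paper & yes & no & no & no\\ \hline
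\end{tabular}
\end{table}

We show that all of these steps can be dropped. The contributions are as follows.
\begin{itemize}
\item[(i)] We derive everything needed about the inner problem from two applications of the PL inequality (Lemma~\ref{lem:gap}). The distance to the set of maximizers never appears.
\item[(ii)] We expand $\Psi+aD$ once, along the joint step in $(x,y)$. This gives a decrease in terms of the true gradient mapping, with a remainder that the variance recursion cancels exactly. One argument covers both algorithms and bounds the second moment of the gradient mapping (Theorem~\ref{th:main}).
\item[(iii)] We deduce the theorems of \citet{huang} with a smaller constant (Theorem~\ref{th:published}). For $\rho_l\rho_u<1$ we modify the dual step size in their Theorem~2. Section~\ref{sec:example} shows that the unmodified statement is false.
\end{itemize}

Several ideas in the proof are borrowed. The potential $F+aD$ is that of \citet{yang20,yang22}, and joint descent on an objective plus a value gap is familiar from penalty methods for bilevel problems \citep{shen}. The variance recursion and its weight $1/\eta_{t-1}$ come from STORM \citep{cutkosky}. Comparing an inexact proximal step with the exact one follows \citet{reddi} and \citet{lili}. \citet{sanjabi} apply the PL inequality at the maximizer of a nearby problem, and then use quadratic growth to track the maximizers. The gradient bound for nonnegative smooth functions is classical; see, e.g., \citet{srebro}. Our observation is that this bound, applied to $D$, makes such tracking unnecessary.

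\subsection*{Notations}
We put $z=(x,y)$ and $z_t=(x_t,y_t)$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_A^2=u^TAu$ for symmetric $A\succ0$. The symbol $\E_t$ denotes expectation conditional on everything generated before the sample $\xi_{t+1}$. Logarithmic factors are suppressed in $\tilde O(\cdot)$.

\section{Methods}
This section recalls the two algorithms of \citet{huang}. The regularizer $\psi$ may be any closed convex function that is finite at $x_1$.

\subsection{AdaMSGDA Algorithm}
Start from $z_1$ and $(w_1,v_1)=\nabla f(z_1;\xi_1)$. At step $t$, choose symmetric positive definite matrices $A_t,B_t$ from the past, for instance by an Adam-type rule, and compute
\begin{align*}
 \tilde x_{t+1}&=\arg\min_x\Big\{\ip{w_t}{x}+\frac1{2\gamma}\|x-x_t\|_{A_t}^2+\psi(x)\Big\}, & x_{t+1}&=x_t+\eta_t(\tilde x_{t+1}-x_t),\\
 \tilde y_{t+1}&=y_t+\lambda B_t^{-1}v_t, & y_{t+1}&=y_t+\eta_t(\tilde y_{t+1}-y_t).
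\end{align*}
Then draw an independent sample $\xi_{t+1}$ and update the gradient estimators:
\begin{align*}
 w_{t+1}&=\nabla_xf(z_{t+1};\xi_{t+1})+(1-\beta_{t+1})\big[w_t-\nabla_xf(z_t;\xi_{t+1})\big],\\
 v_{t+1}&=\nabla_yf(z_{t+1};\xi_{t+1})+(1-\alpha_{t+1})\big[v_t-\nabla_yf(z_t;\xi_{t+1})\big].
\end{align*}
Throughout we use the original schedule. For constants $k,c_1,c_2>0$ and all $t\ge0$, it is
\begin{equation}\label{eq:schedule}
 \eta_t=\frac{k}{(m+t)^{1/3}},\quad \alpha_{t+1}=c_1\eta_t^2,\quad \beta_{t+1}=c_2\eta_t^2,\quad m\ge\max\big(2,k^3,(c_1k)^3,(c_2k)^3\big).
\end{equation}
In particular, $\eta_t,\alpha_{t+1},\beta_{t+1}\in(0,1]$.

\subsection{MSGDA Algorithm}
MSGDA is the case $A_t=I_d$, $B_t=I_p$. It needs no separate analysis.

\section{Convergence Analysis}
This section states the results, and the Appendix proves them. The assumptions are those of \citet{huang}.

\begin{assumption}\label{a:pl}
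For each $x$, the function $f(x,\cdot)$ attains its maximum. There is $\mu>0$ such that $\|\nabla_yf(z)\|^2\ge2\mu D(z)$ for all $z$.
\end{assumption}
\begin{assumption}\label{a:smooth}
For each $\xi$, the map $z\mapsto\nabla f(z;\xi)$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:var}
For all $z$, $\E\nabla f(z;\xi)=\nabla f(z)$ and $\E\|\nabla f(z;\xi)-\nabla f(z)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a:low}
The value $\Psi^*=\inf_x\Psi(x)$ is finite.
\end{assumption}
\begin{assumption}\label{a:mat}
There are $\rho,\rho_l,\rho_u>0$ such that $A_t\succeq\rho I_d$ and $\rho_lI_p\preceq B_t\preceq\rho_uI_p$ for all $t$.
\end{assumption}

Let $\kappa=L_f/\mu$. Assumptions~\ref{a:smooth} and~\ref{a:var} make $\nabla f$ an $L_f$-Lipschitz map, so
\begin{equation}\label{eq:f}
 |f(z+\delta)-f(z)-\ip{\nabla f(z)}{\delta}|\le\tfrac{L_f}2\|\delta\|^2 .
\end{equation}
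The PL inequality enters the analysis only through the next lemma.

\begin{lemma}\label{lem:gap}
Under Assumptions~\ref{a:pl}--\ref{a:var}, $F$ is differentiable, and for all $x,u,y$,
\begin{align}
 |F(x+u)-F(x)-\ip{\nabla F(x)}{u}|&\le\tfrac{(1+\kappa)L_f}2\|u\|^2,\label{eq:F}\\
 \|\nabla F(x)-\nabla_xf(x,y)\|^2&\le2\kappa^2\|\nabla_yf(x,y)\|^2.\label{eq:bias}
\end{align}
\end{lemma}

\subsection{A Single Analysis for Both Algorithms}
As in \citet{huang}, stationarity is measured by the gradient mapping
\[
 \cG_t=\frac{x_t-x_t^+}\gamma,\qquad
 x_t^+=\arg\min_x\Big\{\ip{\nabla F(x_t)}{x}+\frac1{2\gamma}\|x-x_t\|_{A_t}^2+\psi(x)\Big\},
\]
which is denoted $\cG(x_t,\nabla F(x_t),\gamma)$ there. We impose the conditions
\begin{gather}
 0<\lambda\le\min\Big(\frac{\sqrt{\rho_l\rho_u}}\mu,\ \frac{\rho_l}{2\eta_0L_f}\Big),\qquad
 0<\gamma\le\min\Big(\frac\rho{8L_f},\ \frac{\rho\lambda}{8\rho_u\kappa^2}\Big),\label{eq:steps}\\
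 c_1\ge\frac1{3k^3}+\frac{4\rho_u\kappa^2}{\rho_l},\qquad c_2\ge\frac1{3k^3}+2.\label{eq:c}
\end{gather}
Denote the steps and the estimation error by
\[
 u_t=\tilde x_{t+1}-x_t,\qquad h_t=\tilde y_{t+1}-y_t,\qquad e_t=(e_t^x,e_t^y)=(w_t,v_t)-\nabla f(z_t),
\]
and define
\begin{gather*}
 s=\frac\gamma\rho,\qquad a=\frac{8s\rho_u\kappa^2}\lambda,\qquad V(z)=\Psi(x)-\Psi^*+aD(z)\ge0,\\
 R_t=2\|e_t^x\|^2+\frac{4\rho_u\kappa^2}{\rho_l}\|e_t^y\|^2-2L_f^2\big(\|u_t\|^2+\|h_t\|^2\big).
\end{gather*}

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{a:pl}--\ref{a:mat} and conditions \eqref{eq:schedule} and \eqref{eq:steps}, every sample path satisfies, for $t\ge1$,
\[
 V(z_{t+1})\le V(z_t)-\frac{\gamma\rho\eta_t}2\|\cG_t\|^2+s\eta_tR_t .
\]
\end{lemma}

\begin{lemma}\label{lem:storm}
Under Assumptions~\ref{a:smooth}--\ref{a:var} and conditions \eqref{eq:schedule} and \eqref{eq:c}, for $t\ge1$,
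\[
 \frac{\E_t\|e_{t+1}\|^2}{\eta_t}\le\frac{\|e_t\|^2}{\eta_{t-1}}-\eta_tR_t+2(c_1^2+c_2^2)\sigma^2\eta_t^3 .
\]
\end{lemma}

The remainder $R_t$ therefore cancels in the Lyapunov function
\[
 \Phi_t=V(z_t)+\frac{s}{\eta_{t-1}}\|e_t\|^2 ,
\]
and summing over $t$ gives the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:pl}--\ref{a:mat} and conditions \eqref{eq:schedule}, \eqref{eq:steps} and \eqref{eq:c} hold. Put $\Delta_1=D(z_1)$ and
\[
 G=\frac{\Psi(x_1)-\Psi^*}{\gamma k\rho}+\frac{9\rho_uL_f^2}{k\lambda\mu^2\rho^2}\Delta_1+\frac{2\sigma^2m^{1/3}}{k^2\rho^2}+\frac{2k^2(c_1^2+c_2^2)\sigma^2}{\rho^2}\ln(m+T).
\]
Then, for every $T\ge1$,
\begin{equation}\label{eq:second}
 \frac1T\sum_{t=1}^T\E\|\cG_t\|^2\le\frac{2G(m+T)^{1/3}}T,
\end{equation}
and consequently
\begin{equation}\label{eq:first}
 \frac1T\sum_{t=1}^T\E\|\cG_t\|\le\sqrt{2G}\,\Big(\frac{m^{1/6}}{T^{1/2}}+\frac1{T^{1/3}}\Big).
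\end{equation}
\end{theorem}

\begin{remark}
For fixed parameters $G=O(\log T)$, and each iteration draws one sample. A uniformly chosen iterate thus has expected gradient mapping norm at most $\epsilon$ after $\tilde O(\epsilon^{-3})$ samples. This holds for all $\rho,\rho_l,\rho_u$.
\end{remark}

\subsection{The Published Parameter Ranges}
The quantity $G$ is exactly the one in Theorem~2 of \citet{huang}. Their conclusion is \eqref{eq:first} with $2\sqrt{3G}$ in place of $\sqrt{2G}$. It remains to compare the hypotheses.

\begin{theorem}\label{th:published}
Let Assumptions~\ref{a:pl}--\ref{a:mat} and \eqref{eq:schedule} hold. Put $L=L_f(1+\kappa/2)$ and $\theta=\min(1,\rho_l\rho_u)$. Suppose that
\begin{gather*}
 c_1\ge\frac2{3k^3}+\frac{9\rho_uL_f^2}{\rho_l\mu^2},\qquad c_2\ge\frac2{3k^3}+\frac94,\qquad
 0<\lambda\le\theta\min\Big(\frac3{4\sqrt2\mu},\frac{m^{1/3}}{2kL_f\rho_u}\Big),\\
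 0<\gamma\le\min\Big(\frac{\lambda\mu}{16\rho_uL},\frac{\rho_l\mu}{16\rho_uL_f^2},\frac{m^{1/3}\rho}{2Lk},\frac\rho{8L_f},\frac{\rho^2\lambda\mu^2}{9\rho_uL_f^2}\Big).
\end{gather*}
Then \eqref{eq:second} and \eqref{eq:first} hold.
\end{theorem}

\begin{remark}
For $\rho=\rho_l=\rho_u=1$ these are the hypotheses of the published MSGDA theorem, whose constant $H$ equals $G$. For $\rho_l\rho_u\ge1$ they are the hypotheses of the published AdaMSGDA theorem. For $\rho_l\rho_u<1$ the only change is the factor $\theta$, which the published statement lacks.
\end{remark}

\section{A Counterexample to the Uncorrected Step Size}\label{sec:example}
This section shows that $\theta$ cannot be deleted from Theorem~\ref{th:published}, even with the larger constant $2\sqrt{3G}$. It is not used in the convergence proof.

Take $d=p=1$, $\psi=0$, $\sigma=0$ and $f(x,y)=xy-y^2/2$. Then $F(x)=x^2/2$ and $D(x,y)=(x-y)^2/2$, so Assumptions~\ref{a:pl}--\ref{a:low} hold with $\mu=1$ and $L_f=2$, and $L=4$. For $r\in(0,1]$ let $A_t=\rho=1$ and $B_t=\rho_l=\rho_u=r$, and choose
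\[
 k=1,\quad c_1=c_2=37,\quad m=37^3,\quad \lambda=\tfrac12,\quad \gamma=\tfrac1{128},\quad (x_1,y_1)=(0,1).
\]
The conditions on $c_1,c_2,m$ hold. Without $\theta$, the step size conditions read
\[
 \lambda\le\min\big(\tfrac3{4\sqrt2},\tfrac{37}{4r}\big),\qquad
 \gamma\le\min\big(\tfrac1{128r},\tfrac1{64},\tfrac{37}8,\tfrac1{16},\tfrac1{72r}\big),
\]
and they hold as well. Since $w_1=1$, we have $\cG_1=0$ and $\cG_2=x_2=-\eta_1/128$. For $T=2$, the left side of \eqref{eq:first} is therefore $\eta_1/256$, a positive number independent of $r$. But $G=36r$, so the published bound tends to $0$ as $r\to0$.

The source of the discrepancy is the proof of Lemma~3 in \citet{huang}. It uses $\|h_t\|_{B_t}^2\ge\|h_t\|^2/\rho_u$, which follows from Assumption~\ref{a:mat} only when $\rho_l\rho_u\ge1$.

\section{Conclusion}
We proved the convergence guarantees of MSGDA and AdaMSGDA from one descent inequality and one variance recursion. The inner problem is controlled by the gradient bound \eqref{eq:bias}, which follows from the nonnegativity of the dual gap and the PL inequality. The argument also improves the constant and corrects the dual step size of AdaMSGDA.

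\begin{thebibliography}{99}

\bibitem[Cho and Yun(2023)]{cho}
Cho, H. and Yun, C. (2023). SGDA with shuffling: faster convergence for nonconvex-P{\L} minimax optimization. In \emph{ICLR}. arXiv:2210.05995.

\bibitem[Cutkosky and Orabona(2019)]{cutkosky}
Cutkosky, A. and Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}.

\bibitem[Ghadimi et~al.(2016)]{ghadimi}
Ghadimi, S., Lan, G., and Zhang, H. (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Mathematical Programming}, 155:267--305.

\bibitem[Huang et~al.(2025)]{huang}
Huang, F., Xuan, C., Wang, X., Zhang, S., and Chen, S. (2025). Enhanced adaptive gradient algorithms for nonconvex-PL minimax optimization. In \emph{AISTATS}, PMLR 258:3439--3447. arXiv:2303.03984.

\bibitem[Karimi et~al.(2016)]{karimi}
Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. In \emph{ECML PKDD}, pages 795--811.

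\bibitem[Li and Huang(2026)]{lihuang}
Li, Y. and Huang, N. (2026). Adaptive variance-reduced stochastic gradient descent ascent algorithm for nonconvex-PL minimax optimization. arXiv:2612.34249.

\bibitem[Li and Li(2018)]{lili}
Li, Z. and Li, J. (2018). A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. In \emph{NeurIPS}.

\bibitem[Nouiehed et~al.(2019)]{nouiehed}
Nouiehed, M., Sanjabi, M., Huang, T., Lee, J.~D., and Razaviyayn, M. (2019). Solving a class of non-convex min-max games using iterative first order methods. In \emph{NeurIPS}.

\bibitem[Polyak(1963)]{polyak}
Polyak, B. (1963). Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878.

\bibitem[Reddi et~al.(2016)]{reddi}
Reddi, S.~J., Sra, S., P\'oczos, B., and Smola, A.~J. (2016). Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. In \emph{NeurIPS}.

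\bibitem[Sanjabi et~al.(2018)]{sanjabi}
Sanjabi, M., Razaviyayn, M., and Lee, J.~D. (2018). Solving non-convex non-concave min-max games under Polyak-{\L}ojasiewicz condition. arXiv:1812.02878.

\bibitem[Shen et~al.(2023)]{shen}
Shen, H., Xiao, Q., and Chen, T. (2023). On penalty-based bilevel gradient descent method. arXiv:2302.05185.

\bibitem[Srebro et~al.(2010)]{srebro}
Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. In \emph{NeurIPS}.

\bibitem[Yang et~al.(2020)]{yang20}
Yang, J., Kiyavash, N., and He, N. (2020). Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. In \emph{NeurIPS}.

\bibitem[Yang et~al.(2022)]{yang22}
Yang, J., Orvieto, A., Lucchi, A., and He, N. (2022). Faster single-loop algorithms for minimax optimization without strong concavity. In \emph{AISTATS}, pages 5485--5517.

\bibitem[Zhang(2021)]{zhang}
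Zhang, L. (2021). Variance reduction for non-convex stochastic optimization: General analysis and new applications. Master's thesis, ETH Zurich.

\end{thebibliography}

\appendix
\section{Appendix}
This appendix contains all the proofs. It begins with Lemma~\ref{lem:gap} and an inequality for proximal steps.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $x$ and a maximizer $y^*$ of $f(x,\cdot)$. Since $\nabla_yf(x,y^*)=0$, the PL inequality at $(x+u,y^*)$ gives
\[
 0\le F(x+u)-f(x+u,y^*)\le\frac1{2\mu}\|\nabla_yf(x+u,y^*)\|^2\le\frac{\kappa L_f}2\|u\|^2 .
\]
By \eqref{eq:f}, $f(x+u,y^*)$ is within $\frac{L_f}2\|u\|^2$ of $F(x)+\ip{\nabla_xf(x,y^*)}{u}$. Hence $F$ is differentiable at $x$ with gradient $\nabla_xf(x,y^*)$, and \eqref{eq:F} holds.

Put $K=(2+\kappa)L_f$. By \eqref{eq:f} and \eqref{eq:F}, for every $\delta$,
\[
 0\le D(z+\delta)\le D(z)+\ip{\nabla D(z)}{\delta}+\tfrac K2\|\delta\|^2 .
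\]
Take $\delta=-\nabla D(z)/K$ and apply the PL inequality again:
\[
 \|\nabla F(x)-\nabla_xf(z)\|^2+\|\nabla_yf(z)\|^2=\|\nabla D(z)\|^2\le2KD(z)\le(\kappa^2+2\kappa)\|\nabla_yf(z)\|^2 .
\]
Since $2\kappa-1\le\kappa^2$, this proves \eqref{eq:bias}.
\end{proof}

\begin{lemma}\label{lem:prox}
If $A_t\succeq\rho I_d$, then
\[
 \ip{\nabla F(x_t)}{u_t}+\psi(x_t+u_t)-\psi(x_t)\le\frac s2\|\nabla F(x_t)-w_t\|^2-\frac1{2s}\|u_t\|^2-\frac{\gamma\rho}2\|\cG_t\|^2 .
\]
\end{lemma}

\begin{proof}
Let $q=\nabla F(x_t)-w_t$ and
\[
 M(u)=\ip{\nabla F(x_t)}{u}+\tfrac1{2\gamma}\|u\|_{A_t}^2+\psi(x_t+u)-\psi(x_t).
\]
The functions $M$ and $M-\ip{q}{\cdot}$ are $(1/s)$-strongly convex, with minimizers $u^+=-\gamma\cG_t$ and $u_t$ respectively. As $M(0)=0$, it follows that
\begin{align*}
 M(u^+)&\le-\tfrac1{2s}\|u^+\|^2=-\tfrac{\gamma\rho}2\|\cG_t\|^2,\\
 M(u_t)-M(u^+)&\le\ip{q}{u_t-u^+}-\tfrac1{2s}\|u_t-u^+\|^2\le\tfrac s2\|q\|^2 .
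\end{align*}
Add the two lines and use $\frac1{2\gamma}\|u_t\|_{A_t}^2\ge\frac1{2s}\|u_t\|^2$.
\end{proof}

\subsection{A Single Analysis for Both Algorithms}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Drop the index $t$, and put $b=\nabla F(x)-\nabla_xf(z)$ and $g=\nabla_yf(z)$. Condition \eqref{eq:steps} gives
\[
 a\le1,\qquad sL_f\le\tfrac18,\qquad \eta\lambda L_f\le\tfrac{\rho_l}2,\qquad \lambda^2\mu^2\le\rho_l\rho_u .
\]
We have $V=(1+a)F-af+\psi-\Psi^*$ and $z_{t+1}=z+\eta(u,h)$. Apply \eqref{eq:F} to $F$, \eqref{eq:f} to $f$, and convexity to $\psi$. Since $(1+a)(1+\kappa)+a\le3+2\kappa$, we obtain $V(z_{t+1})-V(z)\le\eta(X+Y)$, where
\begin{align*}
 X&=\ip{\nabla F(x)}{u}+\psi(x+u)-\psi(x)+a\ip bu+\tfrac{\eta L_f(3+2\kappa)}2\|u\|^2,\\
 Y&=-a\ip gh+\tfrac{a\eta L_f}2\|h\|^2 .
\end{align*}

To bound $X$, use Lemma~\ref{lem:prox} with $\nabla F(x)-w=b-e^x$. Young's inequality and $a\le1$ give
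\[
 \tfrac s2\|b-e^x\|^2\le\tfrac{2s}3\|b\|^2+2s\|e^x\|^2,\qquad
 a\ip bu\le\tfrac{4s}3\|b\|^2+\tfrac3{16s}\|u\|^2 .
\]
Also $\eta sL_f\kappa^2=a\eta\lambda L_f/(8\rho_u)\le\frac1{16}$, so $\eta sL_f(3+2\kappa)\le\eta sL_f(4+\kappa^2)\le\frac9{16}$. The total coefficient of $\|u\|^2$ is thus at most $\frac1s(-\frac12+\frac3{16}+\frac9{32})=-\frac1{32s}\le-2sL_f^2$. Hence
\begin{equation}\label{eq:X}
 X\le-\tfrac{\gamma\rho}2\|\cG\|^2+2s\|b\|^2+2s\|e^x\|^2-2sL_f^2\|u\|^2 .
\end{equation}

To bound $Y$, recall that $h=\lambda B^{-1}v$ and $e^y=v-g$. By polarization,
\[
 -\ip gh=\tfrac\lambda2\big(\|e^y\|_{B^{-1}}^2-\|g\|_{B^{-1}}^2\big)-\tfrac1{2\lambda}\|h\|_B^2
 \le\tfrac\lambda{2\rho_l}\|e^y\|^2-\tfrac\lambda{2\rho_u}\|g\|^2-\tfrac{\rho_l}{2\lambda}\|h\|^2 .
\]
As $\eta L_f\le\frac{\rho_l}{2\lambda}$ and $a\lambda=8s\rho_u\kappa^2$, the total coefficient of $\|h\|^2$ is at most $-\frac{a\rho_l}{4\lambda}=-2sL_f^2\frac{\rho_l\rho_u}{\lambda^2\mu^2}\le-2sL_f^2$. Hence
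\begin{equation}\label{eq:Y}
 Y\le-4s\kappa^2\|g\|^2+\tfrac{4s\rho_u\kappa^2}{\rho_l}\|e^y\|^2-2sL_f^2\|h\|^2 .
\end{equation}
By \eqref{eq:bias}, $2s\|b\|^2\le4s\kappa^2\|g\|^2$. Adding \eqref{eq:X} and \eqref{eq:Y} therefore gives $X+Y\le-\frac{\gamma\rho}2\|\cG\|^2+sR$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:storm}]
Let $\Lambda=\operatorname{diag}(\beta_{t+1}I_d,\alpha_{t+1}I_p)$ and $N(z)=\nabla f(z;\xi_{t+1})-\nabla f(z)$. The estimator updates give
\[
 e_{t+1}=(I-\Lambda)e_t+\Lambda N(z_{t+1})+(I-\Lambda)\big(N(z_{t+1})-N(z_t)\big).
\]
The point $z_{t+1}$ is fixed before $\xi_{t+1}$ is drawn, so the last two terms have conditional mean zero. Moreover $\E_t\|N(z_{t+1})\|^2\le\sigma^2$. A variance is at most the second moment, so $\E_t\|N(z_{t+1})-N(z_t)\|^2\le L_f^2\|z_{t+1}-z_t\|^2$. Using $0\preceq\Lambda\preceq I$, we get
\begin{align*}
 \E_t\|e_{t+1}\|^2\le{}&\|e_t\|^2-\eta_t^2\big(c_2\|e_t^x\|^2+c_1\|e_t^y\|^2\big)\\
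 &+2(c_1^2+c_2^2)\sigma^2\eta_t^4+2L_f^2\eta_t^2\big(\|u_t\|^2+\|h_t\|^2\big).
\end{align*}
Put $P=1/\eta_t$ and $Q=1/\eta_{t-1}$. Since $P\ge Q\ge1$, we have $k^{-3}=P^3-Q^3\ge3PQ(P-Q)\ge3P(P-Q)$, that is,
\[
 \frac1{\eta_t}\le\frac1{\eta_{t-1}}+\frac{\eta_t}{3k^3}.
\]
Divide the bound on $\E_t\|e_{t+1}\|^2$ by $\eta_t$, apply this inequality to the term $\|e_t\|^2/\eta_t$, and use \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Adding $s$ times Lemma~\ref{lem:storm} to Lemma~\ref{lem:descent} gives
\[
 \E_t\Phi_{t+1}+\tfrac{\gamma\rho\eta_t}2\|\cG_t\|^2\le\Phi_t+2s(c_1^2+c_2^2)\sigma^2\eta_t^3 .
\]
All terms are nonnegative and $\E\|e_1\|^2\le\sigma^2$, so all of them have finite expectation by induction. Take expectations and sum over $t\le T$. Since $\eta_t\ge\eta_T$ and $\sum_{t=1}^T\eta_t^3\le k^3\ln(m+T)$,
\[
 \frac{\gamma\rho\eta_T}2\sum_{t=1}^T\E\|\cG_t\|^2
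 \le\Psi(x_1)-\Psi^*+a\Delta_1+\frac{s\sigma^2}{\eta_0}+2sk^3(c_1^2+c_2^2)\sigma^2\ln(m+T)\le\gamma\rho kG .
\]
The last inequality holds term by term. As $\eta_T=k(m+T)^{-1/3}$, this is \eqref{eq:second}. Jensen's inequality and $(m+T)^{1/6}\le m^{1/6}+T^{1/6}$ then give \eqref{eq:first}.
\end{proof}

\subsection{The Published Parameter Ranges}

\begin{proof}[Proof of Theorem~\ref{th:published}]
Condition \eqref{eq:c} is immediate, so it suffices to check \eqref{eq:steps}. The bounds on $\lambda$ follow from $\frac3{4\sqrt2}<1$, $\theta\le\sqrt{\rho_l\rho_u}$ and $\theta/\rho_u\le\rho_l$. The bound $\gamma\le\rho/(8L_f)$ is assumed. Finally $L\ge\mu\kappa^2/2$, so the first and last assumed bounds on $\gamma$ give
\[
 \gamma\le\min(1,\rho^2)\,\frac\lambda{8\rho_u\kappa^2}\le\frac{\rho\lambda}{8\rho_u\kappa^2}.
\]
Theorem~\ref{th:main} now applies.
\end{proof}

\end{document}
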